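\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\G}{\mathcal G}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\tl}{\tilde}

\title{Causal Identification in\\ Mixed Cumulative Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A copula mixed cumulative distribution network assigns a likelihood to an
acyclic directed mixed graph by joining conditional margins with a product
copula. We ask when the observed distribution determines the margins and the
copula, and with them all interventional and counterfactual distributions.
Nothing is parametric, but we assume continuous variables, margins that are
continuous up to the boundary, and a copula density that is continuous and
positive on the closed cube. All such models on a graph are identified if and
only if the graph has no bow. Our main result concerns graphs with bows. If
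every bi-directed edge carries strict dependence, then a single vertex with no
bow into it and no child in its district identifies the whole district, however
many bows it contains. This holds for arbitrary clique factors when no bow lies
in a bi-directed triangle, and without that restriction for positively
dependent pairwise factors. The directed part can be one edge short of complete.
\end{abstract}

\section{Contribution}

Acyclic directed mixed graphs (ADMGs) describe causal systems with hidden
common causes \cite{richardson}. Silva, Blundell and Teh \cite{sbt} showed how
to attach a likelihood to any such graph. In their {\it copula mixed cumulative
distribution network} (MCDN), each variable has a margin that depends on its
parents. The margins are joined by a product of copulas over bi-directed
cliques, that is, by a cumulative distribution network
\cite{huangfrey,liebscher}. Directed edges between confounded variables are
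handled by routing them through artificial copies of the parents.

This last step changes what a margin means. It is now the distribution of a
variable when its parents are {\it set by intervention}, which need not be its
conditional distribution given the parents. For an ordinary continuous
distribution, Sklar's theorem says that the margins and the copula are unique.
For an MCDN, uniqueness would mean that every causal effect can be learned
from observation alone. We ask when this is so, leaving both margins and
factors nonparametric.

The main obstacle is a {\it bow}: two vertices joined by both $a\to v$ and
$a\leftrightarrow v$. Without functional assumptions, a bow prevents
identification of the direct effect, and so do some bow-free subgraphs
\cite{shpitser}. Linear Gaussian models are identified generically on bow-free
graphs \cite{brito}, and at every parameter value on a strictly smaller class
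\cite{dfs}. The half-trek criterion admits some bows \cite{fdd}, but no
identifiable linear Gaussian model on $n$ vertices has more than $n(n-1)/2$
edges. For linear models with non-Gaussian confounded errors, a complete
generic criterion is known \cite{tramontano}. The nonparametric results closest
to ours assume, as we do, that each variable is monotone in a scalar noise. They
treat one outcome equation at a time, with an instrument or an adjustment set
\cite{ch,imbens,torgovitsky,dhf,nasr}. Proxy methods use two auxiliary
variables and a completeness condition \cite{miao}.

Under the regularity assumptions of Section \ref{sec:model}, we prove the
following.
\begin{itemize}
\item The margin of a vertex is identified in every copula MCDN on a graph if
and only if no bow points into that vertex (Theorem 1).
\item Suppose every bi-directed edge carries strict dependence, and either no
bow lies in a bi-directed triangle or the factors are pairwise and positively
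dependent. Then identification spreads along bi-directed edges. One vertex with
no bow into it and no child in its district identifies every margin and the
copula of that district (Theorems 2 and 3).
\end{itemize}
The second result puts no restriction on which of the other vertices affect
one another, beyond acyclicity and the triangle condition, and it has no
exceptional set of parameters. We know of no earlier result in which one
auxiliary variable identifies an arbitrarily large nonparametric system with
bows. The source of this strength is the extra constraint that a product of
distribution functions imposes, called min-independence in \cite{huangthesis}.
In \cite{sbt} that constraint is the price of having few parameters.

Several of our tools are borrowed. The reduction to districts is that of Tian
and Pearl \cite{tian}, and the recovery of margins from a known copula is
Rosenblatt's transformation \cite{rosenblatt}. Our use of the lower boundary is
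related to limit arguments for competing risks \cite{heckman} and to
identification from context-specific independence \cite{tikka}.

Section \ref{sec:model} defines the model and Section \ref{sec:id} states the
results. Section \ref{sec:examples} gives examples and limits, and Section
\ref{sec:conclusion} concludes.

\section{Mixed Graphs and Copula MCDNs}
\label{sec:model}

Let $\G$ be an ADMG with vertex set $V$. We write $\pa(v)$ for the parents of
$v$ and $\G_A$ for the subgraph induced by $A$. A set is {\it ancestral} if it
contains the parents of all its members. The words {\it neighbor}, {\it
adjacent}, {\it path}, {\it clique} and {\it triangle} refer to bi-directed
edges unless we say otherwise. A {\it district} is a connected component of the
bi-directed part. There is a {\it bow into} $v$ if some parent of $v$ is also a
neighbor of $v$.

Fix a family $\mathcal C$ of cliques that covers all vertices and bi-directed
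edges. It is {\it pairwise} if its members have at most two vertices. A {\it
noise law} is the distribution of a vector $U$ whose density is continuous and
positive on the closed cube $[0,1]^V$, and whose distribution function (CDF) is
\begin{equation}
\label{eq:cdn}
C(u)=\prod_{S\in\mathcal C}F_S(u_S),\qquad u\in(0,1]^V,
\end{equation}
for some positive functions $F_S$. We do not require the $F_S$ to be CDFs. This
only strengthens the uniqueness results, and our counterexamples remain valid
if CDF factors are required.

A {\it mechanism} for $v$ is a continuous function
$h_v:[0,1]\times[0,1]^{\pa(v)}\to[0,1]$ that is an increasing bijection in its
first argument. A {\it model} $(h,C)$ consists of a mechanism for each vertex
and a noise law. It generates the observed vector $X\in[0,1]^V$ through
\begin{equation}
\label{eq:sem}
h_v(X_v,X_{\pa(v)})=U_v,\qquad v\in V .
\end{equation}
Interventions replace some of these equations by constants. Counterfactuals
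use the same $U$ under several interventions. Both are determined by $(h,C)$.

If $C$ has uniform margins and the $h_v$ are smooth, the density of $X$ is the
noise density at $h(x)$ times $\prod_v\partial h_v/\partial x_v$. This is the
copula MCDN of \cite{sbt}, with $h_v$ as its margin $F_v(x_v\mid\pa(v))$.
Variables on another interval can be mapped to $[0,1]$, provided the mechanisms
extend continuously to the endpoints. Appendix B checks our assumptions for
the products of bivariate Frank copulas used in \cite{sbt}.

Suppose $(h,C)$ and $(\tl h,\tl C)$ generate the same law. They {\it agree at}
$v$ if $\tl h_v=\psi_v\circ h_v$ for an increasing bijection $\psi_v$ of
$[0,1]$. Necessarily $\psi_v=\tl C_v^{-1}\circ C_v$, where $C_v$ and $\tl C_v$
are the marginal CDFs. This is a $C^1$ diffeomorphism, so we may {\it rescale}
$\tl U_v$ to make $\tl h_v=h_v$. For copulas, agreement is equality. A model is
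{\it identified at} $v$ if it agrees at $v$ with every model on
$(\G,\mathcal C)$ that generates the same law. It is {\it identified} if this
holds at every vertex, in which case its copula is determined too.

Finally, let $\hat C(u)=C(u)/\prod_v u_v$. This is the average of the density
over the box $[0,u]$, so it extends to a continuous positive function on
$[0,1]^V$. The noise law is {\it strictly dependent} if, for each edge
$a\leftrightarrow b$,
\begin{equation}
\label{eq:gamma}
\Gamma_{ab}(u)\equiv\partial_a\partial_b\log\hat C(u)\neq0
\qquad\text{for all } u\in[0,1]^V \text{ with } 0<u_a,u_b<1 .
\end{equation}
It is {\it positively dependent} if all these derivatives are positive. For
pairwise factors, (\ref{eq:gamma}) is a separate condition on each factor. A
Frank factor satisfies it whenever its parameter is nonzero.

\section{Identification}
\label{sec:id}

We first treat all noise laws, and then strictly dependent ones. Proofs are
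collected in Appendix A.

\subsection{Graphs without bows}

\noindent{\bf Theorem 1.} {\it Every model on $(\G,\mathcal C)$ is identified
at $v$ if and only if there is no bow into $v$. Hence every model on
$(\G,\mathcal C)$ is identified if and only if $\G$ has no bow.}

\medskip
The identifying formula is explicit. Let $B$ be the set of proper ancestors of
$v$, and $N$ the set of neighbors of $v$ in $B$. On the face $x_N=0$, the
function $P(X_v\le y\mid X_B=x_B)$ is a fixed increasing transformation of
$h_v(y,x_{\pa(v)})$. Holding the neighbors at their lowest value switches off
the confounding, and in the absence of a bow it leaves the parents free.

\subsection{Districts with an anchor}

The counterexample behind Theorem 1 leaves all but one bi-directed edge
inactive. When every edge is active, much more is identified. Call a vertex an
{\it anchor} if there is no bow into it and it has no child in its own
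district. We assume one of two conditions:
\begin{itemize}
\item[(I)] the noise law is strictly dependent, and the bi-directed edge of a
bow never lies in a triangle;
\item[(II)] the noise law is positively dependent, and $\mathcal C$ is
pairwise.
\end{itemize}
Dependence is assumed only for the true model. Competing models range over all
models on $(\G,\mathcal C)$.

\medskip
\noindent{\bf Theorem 2.} {\it Assume (I) or (II). If a district contains an
anchor, then the model is identified at every vertex of that district. If
every district contains an anchor, then the law of $X$ determines all margins,
the copula, and all interventional and counterfactual distributions.}

\medskip
The proof removes a childless vertex $z$ other than the anchor. The part of the
district that remains connected to the anchor is identified by induction.
Varying the anchor then changes the confounding of $z$ without changing its
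parents, and this recovers enough of the noise of $z$ for $z$ to serve as the
anchor of everything else.

\subsection{The general case: propagation}

Theorem 2 follows from Theorem 1 and a rule that can be applied repeatedly.

\medskip
\noindent{\bf Theorem 3.} {\it Assume (I) or (II), and suppose the model is
identified at $w$. Let $D$ be the district of $w$, and let $E_w$ be the set of
proper descendants of $w$ in $\G_D$. Then the model is identified at every
vertex joined to $w$ by a bi-directed path that avoids $E_w$.}

\medskip
This gives a polynomial-time sufficient criterion. Mark every vertex with no
bow into it, and apply Theorem 3 to marked vertices until nothing new is
marked.

\section{Examples and Limits}
\label{sec:examples}

\paragraph{A bow-free graph.}
Take $1\to2\to3\to4$ with $1\leftrightarrow3$, $1\leftrightarrow4$ and
$2\leftrightarrow4$. The effect of $X_3$ on $X_4$ is not identified without
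functional assumptions \cite{shpitser}, and the linear Gaussian model fails to
be identified at some parameter values \cite{dfs}. By Theorem 1, every model in
the sense of Section \ref{sec:model} is identified.

\paragraph{A bow with no instrument.}
Take $a\to v$ with $a\leftrightarrow v\leftrightarrow w$, and strictly
dependent noise. The anchor $X_w$ is independent of the treatment $X_a$. From
(\ref{eq:cdn}),
\[
P(X_w\le r\mid X_a=x,\ X_v\le y)=P\big(U_w\le h_w(r)\mid U_v\le h_v(y,x)\big).
\]
For $0<r<1$, the right side is strictly monotone in $h_v(y,x)$ by
(\ref{eq:gamma}). So the level curves of the observable left side are the
causal quantile curves of $X_v$. By contrast, $P(X_v\le y\mid X_a=x)$ differs
from $h_v(y,x)$, because $U_a$ and $U_v$ are dependent. The two-step estimator
of \cite{sbt} starts by fitting this conditional distribution, so with
unrestricted margins it is inconsistent on this graph.

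\paragraph{One edge short of complete.}
Order $n\ge2$ vertices, and take any connected bi-directed graph in which the
last vertex $w$ has a single neighbor $c$. Include every forward directed edge
except $c\to w$. All bi-directed edges but one now belong to bows. Under (II),
or under (I) if there is no triangle, the model is identified. In particular,
the observed law reveals which of the directed edges are really present. Adding
the edge $c\to w$ destroys identification for every strictly dependent model,
by part (i) of Proposition 1 below.

\paragraph{No anchor.}
Take $a\leftrightarrow z\leftrightarrow w\leftrightarrow y$ with $a\to z$ and
$w\to y$, and strictly dependent noise. Theorem 1 identifies $w$. Theorem 3
then identifies $z$, and applied to $z$ it identifies $y$.

\medskip
None of the structural hypotheses of Theorem 2 can simply be dropped.

\medskip
\noindent{\bf Proposition 1.} {\it In each of the following cases, no strictly
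dependent model is identified at $z$.
\begin{itemize}
\item[(i)] The district of $z$ has other vertices, and all of these and all
of their parents are parents of $z$.
\item[(ii)] $V=\{b,z,w\}$ is a triangle, $V\in\mathcal C$, and $b\to z$ is
the only directed edge.
\item[(iii)] The graph is $b\leftrightarrow z\leftrightarrow w$ with
$b\to z$, and competing noise laws need only be Markov with respect to the
bi-directed graph, in place of satisfying (\ref{eq:cdn}).
\end{itemize}}

\section{Conclusion}
\label{sec:conclusion}

The product form of a cumulative distribution network is a strong causal
assumption. For regular continuous copula MCDNs it identifies every bow-free
graph. Under (I) or (II) it identifies any district with one anchor.

Three limitations remain. First, for strictly dependent models with bows our
criterion is sufficient, and we have not shown it to be necessary. For example,
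our results do not decide the chain $a\to v\to z$ with
$a\leftrightarrow v\leftrightarrow z$. Second, the general proofs use the lower
boundary of the sample space. They do not cover ordinal variables, copulas with
unbounded densities, or regressions that diverge at the boundary. Third, we give
no rates of estimation. The second example of Section \ref{sec:examples} uses
no boundary values, and it would be useful to know how widely such formulas
exist.

\small
\normalsize

\subsubsection*{APPENDIX A -- PROOFS}

\noindent{\bf A.1. Preliminaries.}
By M\"obius inversion, (\ref{eq:cdn}) gives $\log\hat C=\sum_T\phi_T(u_T)$.
Here $T$ ranges over subsets of members of $\mathcal C$, and
$\phi_T=\sum_{A\subseteq T}(-1)^{|T\setminus A|}\log\hat C(u_A,1)$. So $\hat C$
factorizes on the closed cube, with continuous positive factors. Marginalizing
some coordinates sets them to $1$ in $\hat C$. Conditioning them to equal $0$
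sets them to $0$ and multiplies by a constant. Both operations therefore give a
noise law on the induced subgraph, and both preserve (I) and (II).

Fix a vertex $v$ and a set $B\not\ni v$. For $u\in[0,1]^B$ define
\[
H(t\mid u)=P(U_v\le t\mid U_B=u),\qquad
L(t\mid u)=P(U_v\le t\mid U_B\le u)=\frac{t\,\hat C(u,t)}{\hat C(u,1)},
\]
where coordinates outside $B\cup\{v\}$ equal $1$. We always take the versions
that are continuous on the closed cube. Both have a continuous positive
derivative in $t$. Put $L_0(t)=L(t\mid0)$.

For $A\subseteq B$, the point $(u_A,0)$ has its other coordinates in $B$ equal
to zero. We write $C^0_A$ for the CDF of $U_A$ given $U_{B\setminus A}=0$, and
$\partial_A=\prod_{a\in A}\partial_a$.

\medskip
\noindent{\bf Lemma 1.} {\it
(i) For $u_A\in(0,1)^A$,
\begin{equation}
\label{eq:H}
H(t\mid u_A,0)=
\frac{\partial_A\big[C_A^0(u_A)\,L(t\mid u_A,0)\big]}{\partial_AC_A^0(u_A)} .
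\end{equation}
(ii) $L(t\mid u)$ depends on $u$ only through the neighbors of $v$. If these
coordinates are all zero, then $H(t\mid u)=L_0(t)$.

\noindent(iii) If $A_1,A_2\subseteq B$ are disjoint and no bi-directed edge
joins them, then
\begin{equation}
\label{eq:product}
H(t\mid u_{A_1},u_{A_2},0)\,L_0(t)=H(t\mid u_{A_1},0)\,H(t\mid u_{A_2},0),
\end{equation}
and the same identity holds for $L$. If $\mathcal C$ is pairwise, the identity
for $L$ holds for all disjoint $A_1,A_2$.}

\medskip
\noindent{\it Proof.} The CDF of $(U_A,U_v)$ given $U_{B\setminus A}=0$ is
$C^0_A(u_A)L(t\mid u_A,0)$. Differentiating it gives (i). Factors that do not
contain $v$ cancel in $L$, which gives the first claim of (ii). The second
follows from (i), with $A$ the set of non-neighbors.

In (iii), no factor involves both $A_1$ and $A_2$. This gives the identity for
$L$, and also $C^0_{A_1\cup A_2}=C^0_{A_1}C^0_{A_2}$. Then (i) gives
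(\ref{eq:product}). In the pairwise case, each factor of $L$ involves at most
one coordinate of $u$. Boundary points follow by continuity. $\Box$

\medskip
If $B$ is ancestral, $x_B\mapsto h_B(x_B)$ is a homeomorphism of $[0,1]^B$, and
$x_b=0$ exactly when $u_b=0$. If also $\pa(v)\subseteq B$, then
\begin{equation}
\label{eq:obs}
P(X_v\le y\mid X_B=x_B)=H\big(h_v(y,x_{\pa(v)})\mid h_B(x_B)\big).
\end{equation}
The right side is continuous and $X_B$ has full support. So the law of $X$
determines (\ref{eq:obs}) at every point, including boundary points.

Let $B$ be ancestral, let $S$ be a union of districts of $\G_B$, and let
$\xi\in[0,1]^{B\setminus S}$. The {\it slice} on $S$ at $\xi$ is the model on
$\G_S$ with noise $U_S$, whose mechanisms are the $h_v$ with the arguments in
$B\setminus S$ set to $\xi$.

\medskip
\noindent{\bf Lemma 2.} {\it Let two models generate the same law.
(i) If $C=\tl C$, then $h=\tl h$.
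(ii) Their slices on $S$ at $\xi$ generate the same law.
(iii) If these slices agree at $v$ for every $\xi$, then the models agree at
$v$.}

\medskip
\noindent{\it Proof.} For (i), proceed in a topological order and use
(\ref{eq:obs}), in which $H$ is strictly increasing.

For (ii), order $B$ topologically. No factor meets both $S$ and $B\setminus S$,
so $U_S$ and $U_{B\setminus S}$ are independent. Hence, in the slice, the
conditional CDF of $X_v$ given its predecessors is the observed conditional CDF
given its predecessors in $B$, with those outside $S$ set to $\xi$. These
conditionals determine the law of the slice.

For (iii), the map $\psi_v=\tl C_v^{-1}\circ C_v$ does not depend on $\xi$.
$\Box$

\medskip
The next lemma says that strict dependence is transmitted along a path.

\medskip
\noindent{\bf Lemma 3.} {\it Let $F$ be the CDF of a strictly dependent noise
law on the path $0\leftrightarrow1\leftrightarrow\dots\leftrightarrow k$, where
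$k\ge1$. For any fixed $u_1,\dots,u_k\in(0,1)$, the ratio
$\lambda=\partial_0\cdots\partial_{k-1}F/\partial_0\cdots\partial_kF$ is a
non-constant function of $u_0\in(0,1)$.}

\medskip
\noindent{\it Proof.} Put $Z_j=\partial_0\cdots\partial_jF/F>0$, $Z_{-1}=1$,
$m_j=\partial_j\log F$ and $\lambda_j=Z_{j-1}/Z_j$. Since $F$ factorizes over
the edges, $m_j$ depends only on $u_{j-1},u_j,u_{j+1}$, and $\Gamma_{j-1,j}$
only on $u_{j-1},u_j$. Induction on $j$ gives
$Z_j=m_jZ_{j-1}+\Gamma_{j-1,j}Z_{j-2}$, the monomer-dimer recursion \cite{hl}.
Thus
\[
1/\lambda_j=m_j+\Gamma_{j-1,j}\,\lambda_{j-1}.
\]
Suppose $\lambda_1$ were constant in $u_0$. Integrating
$\partial_0F=\lambda_1\partial_0\partial_1F$ from $u_0=0$ gives
$m_1=1/\lambda_1$. Then $\Gamma_{01}=\partial_0m_1=0$, a contradiction. For
$j\ge2$, neither $m_j$ nor $\Gamma_{j-1,j}\ne0$ depends on $u_0$. So each
$\lambda_j$ in turn is non-constant, and $\lambda=\lambda_k$. $\Box$

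\bigskip
\noindent{\bf A.2. Proof of Theorem 1.}
Suppose there is no bow into $v$. Let $B$ be the set of proper ancestors of
$v$, and $N$ the set of its neighbors in $B$. By Lemma 1(ii), on the face
$x_N=0$ the function (\ref{eq:obs}) equals $L_0(h_v(y,x_{\pa(v)}))$. Since
$N\cap\pa(v)=\emptyset$, every value of $x_{\pa(v)}$ occurs on this face. So two
models with the same law have $L_0\circ h_v=\tl L_0\circ\tl h_v$, and they agree
at $v$.

Conversely, let $a$ be both a parent and a neighbor of $v$. Let $X=U$, where
$(U_a,U_v)$ has a Frank copula with nonzero parameter and the other coordinates
are independent uniforms. The same law arises from independent uniform noise if
$h_v$ is replaced by $\tl h_v(y,x)=P(U_v\le y\mid U_a=x_a)$. This mechanism
depends on $x_a$ and $h_v$ does not, so the two models disagree at $v$. $\Box$

\bigskip
\noindent{\bf A.3. The main induction.}

\medskip
\noindent{\bf Proposition 2.} {\it Let $\G$ have a single district, and let $w$
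be a vertex with no parents and no children. If $(h,C)$ satisfies (I) or (II),
and $(\tl h,\tl C)$ generates the same law, then the two models agree at every
vertex.}

\medskip
\noindent{\it Proof.} We use induction on $|V|$. The case $V=\{w\}$ is trivial.
Otherwise choose a childless vertex $z\ne w$, and put $B=V\setminus\{z\}$. Let
$K$ be the district of $w$ in $\G_B$, and let $R=B\setminus K$. The induction
hypothesis applies to every slice on $K$. By Lemma 2 the models agree on $K$,
and after rescaling
\[
\tl h_K=h_K,\qquad \tl C_K=C_K .
\]

From now on $H$, $L$, $\tl H$ and $\tl L$ refer to $z$ given $B$, and $0<t<1$.
We use $u=h_B(x_B)$ as coordinates, and regard $\tl u=\tl h_B(x_B)$ as a
function of $u$. Then $\tl u_K=u_K$, and $\tl u_b=0$ exactly when $u_b=0$.
Define a continuous function $q$ by
$h_z(y,x_{\pa(z)})=q(\tl h_z(y,x_{\pa(z)}),u)$. By (\ref{eq:obs}),
\begin{equation}
\label{eq:master}
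H(q(t,u)\mid u)=\tl H(t\mid\tl u).
\end{equation}
At $u=0$ this says $q(\cdot,0)=L_0^{-1}\circ\tl L_0$, a $C^1$ diffeomorphism.
Rescale $\tl U_z$ so that $q(t,0)=t$ and $\tl L_0=L_0$. We record three facts.
\begin{itemize}
\item[(a)] Neither $q$ nor $\tl u_{B\setminus\{w\}}$ depends on $u_w$, because
$w$ has no children.
\item[(b)] $q(t,u)=t$ whenever $u_{\pa(z)}=0$, because $q$ depends on $u$ only
through $x_{\pa(z)}$.
\item[(c)] For $A\subseteq K$, the CDF $C_A^0$ is the same in both models,
because $U_K$ and $U_R$ are independent in both. So if $q(t,u_A,0)=t$ for all
$u_A$, then integrating (\ref{eq:H}) gives
$L(t\mid u_A,0)=\tl L(t\mid u_A,0)$.
\end{itemize}
For a neighbor $b\in K$ of $z$, let $\ell_b(s,t)$ be the value of $L(t\mid u)$
when $u_b=s$ and all other coordinates are zero. Define $\tl\ell_b$ likewise.
Since $\partial_s\partial_t\log\ell_b=\Gamma_{bz}\neq0$,
\begin{equation}
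\label{eq:mono}
t\mapsto\partial_s\log\ell_b(s,t)\ \text{ is strictly monotone for each }
s\in(0,1).
\end{equation}

An {\it approach} is a chordless path $W=(c_0,\dots,c_k)$ in $K$ with $c_0=w$,
whose last vertex $c=c_k$ is its only vertex adjacent to $z$. Since $\G$ has one
district, $z$ has a neighbor in $K$. A shortest path from $w$ to the set of
such neighbors is an approach.

\medskip
\noindent{\it Step 1. Let $W$ be an approach ending at $c$, and let
$A\subseteq B\setminus W$ contain no neighbor of $W$. Then
$\ell_c=\tl\ell_c$, and $q(t,u_W,u_A,0)=t$ for all $u_W$ and $u_A$.}

\smallskip
Let $u_W\in(0,1)^W$ and write $r=u_c$. By (\ref{eq:H}), (\ref{eq:product}) and
(c), equation (\ref{eq:master}) reads
\begin{equation}
\label{eq:step1}
\big[\ell_c(r,q)+\lambda\,\partial_r\ell_c(r,q)\big]M
=\big[\tl\ell_c(r,t)+\lambda\,\partial_r\tl\ell_c(r,t)\big]\tl M .
\end{equation}
Here $\partial_r$ acts on the first argument only, and
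\[
\lambda=\frac{\partial_{W\setminus\{c\}}C_W^0}{\partial_WC_W^0},\qquad
M=\frac{H(q\mid u_A,0)}{L_0(q)},\qquad
\tl M=\frac{\tl H(t\mid\tl u_A,0)}{L_0(t)} .
\]
By (a), none of $q$, $M$ and $\tl M$ depends on $u_w$. Both $M$ and $\tl M$ are
positive, and both equal $1$ when $u_A=0$.

Suppose $k=0$, so that $r=u_w$. Multiply (\ref{eq:step1}) by $\partial_rC^0_W$
and integrate from $0$. This gives $\ell_c(r,q)M=\tl\ell_c(r,t)\tl M$ for all
$r$. When $u_A=0$ we have $q=t$ by (b), so $\ell_c=\tl\ell_c$. For general
$u_A$, the ratio $\ell_c(r,q)/\ell_c(r,t)$ is therefore constant in $r$, and
(\ref{eq:mono}) gives $q=t$.

Suppose $k\ge1$. By Lemma 3, varying $u_w$ changes $\lambda$, and it changes
nothing else in (\ref{eq:step1}). Hence
\begin{equation}
\label{eq:two}
\ell_c(r,q)M=\tl\ell_c(r,t)\tl M,\qquad
\partial_r\ell_c(r,q)M=\partial_r\tl\ell_c(r,t)\tl M .
\end{equation}
Take $u_A=0$. The first equation says that $q=Q(r)$, the unique solution of
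$\ell_c(r,Q)=\tl\ell_c(r,t)$. The function $Q$ is continuous on $[0,1)$ with
$Q(0)=t$, and it is $C^1$ on $(0,1)$ by the implicit function theorem.
Differentiate its defining equation and subtract the second equation of
(\ref{eq:two}). This gives $\partial_t\ell_c(r,Q)\,Q'(r)=0$. So $Q\equiv t$ and
$\ell_c=\tl\ell_c$. For general $u_A$, dividing the equations in (\ref{eq:two})
now gives $\partial_r\log\ell_c(r,q)=\partial_r\log\ell_c(r,t)$. So $q=t$ by
(\ref{eq:mono}).

In both cases, boundary values of $u_W$ follow by continuity.

\medskip
\noindent{\it Step 2. If $b\in K$ is both a parent and a neighbor of $z$, then
$\ell_b=\tl\ell_b$.}

\smallskip
Take a shortest path in $K$ from $w$ to $b$. Let $c$ be its first vertex
adjacent to $z$, and $W$ its initial segment up to $c$. Then $W$ is an approach.
If $c=b$, Step 1 applies. If $c\ne b$ and $c$ is not adjacent to $b$, then no
vertex of $W$ is adjacent to $b$, because the path is shortest. Step 1 with
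$A=\{b\}$, followed by (c), gives the claim.

In the remaining case $b,c,z$ form a triangle containing a bow. So (I) fails
and (II) holds. The whole path is $W\cup\{b\}$, and it is chordless. Write
$r=u_c$ and $s=u_b$. Then
\[
C^0_{W\cup\{b\}}(u_W,s)=F(u_W)\,E(r,s),
\]
where $F=C^0_{W\cup\{b\}}(\cdot,1)$ is the CDF of a strictly dependent noise law
on $W$. Put $\gamma(r,\tau)=\ell_c(r,\tau)/L_0(\tau)$, which is the same in both
models by Step 1. The factors are pairwise, so
$L(\tau\mid u_W,s,0)=\gamma(r,\tau)\ell_b(s,\tau)$. Define
\[
\Phi(r,s,\tau)=\gamma(r,\tau)\,\partial_s\big[E(r,s)\,\ell_b(s,\tau)\big],
\]
and define $\tl\Phi$ with $\tl\ell_b$ in place of $\ell_b$. The product $F\Phi$
is the $s$-derivative of a CDF with a continuous positive density. So at
interior points $\Phi$ is positive and $C^1$ in $(r,\tau)$, with
$\partial_\tau\Phi>0$. The same holds for $\tl\Phi$. With
$\lambda=\partial_{W\setminus\{c\}}F/\partial_WF$, equations (\ref{eq:H}) and
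(\ref{eq:master}) give
\[
(\Phi+\lambda\,\partial_r\Phi)(r,s,q)
=(\tl\Phi+\lambda\,\partial_r\tl\Phi)(r,s,t).
\]
If $k=0$, then $q$ does not depend on $r$, and integrating as in Step 1 gives
$\Phi(r,s,q)=\tl\Phi(r,s,t)$. If $k\ge1$, Lemma 3 gives the same equation,
together with $\partial_r\Phi(r,s,q)=\partial_r\tl\Phi(r,s,t)$. The first makes
$q$ a function of $(r,s)$ that is $C^1$ in $r$, and the second then gives
$\partial q/\partial r=0$. In both cases $q=Q(s)$ and
$\Phi(r,s,Q(s))=\tl\Phi(r,s,t)$ for all $r,s\in(0,1)$.

Put $m=\partial_s\log E$, $\rho=\partial_s\log\ell_b$ and
$\tl\rho=\partial_s\log\tl\ell_b$. The last equation becomes
\begin{equation}
\label{eq:triangle}
\frac{\gamma(r,Q)}{\gamma(r,t)}
=\frac{\tl\ell_b(s,t)}{\ell_b(s,Q)}\cdot
\frac{m(r,s)+\tl\rho(s,t)}{m(r,s)+\rho(s,Q)} ,
\end{equation}
in which every numerator and denominator is positive. By positive dependence,
$m$ is strictly increasing in $r$, $\rho$ is strictly increasing in its second
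argument, and $\partial_r\partial_\tau\log\gamma>0$. Also $\gamma(0,\tau)=1$.

Define $\sigma(s)$ by $\ell_b(s,\sigma)=\tl\ell_b(s,t)$. It is continuous on
$[0,1)$ with $\sigma(0)=t$, and on $(0,1)$ it is $C^1$ with
\begin{equation}
\label{eq:sigma}
\tl\rho(s,t)-\rho(s,\sigma)=\sigma'(s)\,\partial_\tau\log\ell_b(s,\sigma).
\end{equation}
The last factor is positive. Fix $s$, and consider three cases.
\begin{itemize}
\item If $Q>t$, the left side of (\ref{eq:triangle}) exceeds $1$ and is
strictly increasing in $r$. The increase forces $\tl\rho(s,t)<\rho(s,Q)$. The
second fraction on the right is then below $1$, so
$\tl\ell_b(s,t)>\ell_b(s,Q)$. Thus $\sigma>Q>t$. It follows that
$\tl\rho(s,t)<\rho(s,Q)<\rho(s,\sigma)$, and $\sigma'<0$ by (\ref{eq:sigma}).
\item If $Q<t$, all these inequalities are reversed. So $\sigma<t$ and
$\sigma'>0$.
\item If $Q=t$, the left side is $1$ for all $r$. This forces
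$\tl\rho(s,t)=\rho(s,t)$ and then $\tl\ell_b(s,t)=\ell_b(s,t)$. So $\sigma=t$.
\end{itemize}
In every case $(\sigma-t)\sigma'\le0$. So $(\sigma-t)^2$ is non-increasing, and
it vanishes at $s=0$. Hence $\sigma\equiv t$ and $\ell_b=\tl\ell_b$.

\medskip
\noindent{\it Step 3. $L(t\mid u_K,0)=\tl L(t\mid u_K,0)$ for all $u_K$.}

\smallskip
Split the neighbors of $z$ in $K$ into its parents $N_1$ and the others $N_0$.
Under (I), a vertex of $N_1$ is adjacent to no other neighbor of $z$. Under
(II), the factors are pairwise. In either case Lemma 1 gives
\[
L(t\mid u_K,0)=L(t\mid u_{N_0},0)\prod_{b\in N_1}\frac{\ell_b(u_b,t)}{L_0(t)},
\]
and the same formula holds for $\tl L$. The first factors coincide by (b) and
(c). The others coincide by Step 2.

\medskip
\noindent{\it Step 4. The vertex $z$ becomes the anchor for $R$.}

\smallskip
If $R$ is empty, Step 3 and $C_K=\tl C_K$ give $C=\tl C$, and Lemma 2(i)
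finishes the proof. Suppose $R$ is not empty. No bi-directed edge joins $R$ to
$K$. So Step 1, with $A=R$ and $u_W=0$, gives
\begin{equation}
\label{eq:face}
q(t,u)=t\quad\text{whenever }u_K=0 .
\end{equation}

Form a new model on $R\cup\{z\}$. Its graph is $\G_{R\cup\{z\}}$ with the
directed edges into $z$ deleted. Its noise law is that of $(U_R,U_z)$ given
$U_K=0$. Its mechanisms on $R$ are the $h_v$ with $x_K=0$, and its mechanism at
$z$ is the identity. Form a second new model from $(\tl h,\tl C)$ in the same
way.

These two models generate the same law. Since $U_R$ is independent of $U_K$,
their margins on $R$ are the laws of the slices on $R$ at $\xi=0$, which
coincide by Lemma 2(ii). Their conditional CDFs of $X_z$ given $X_R=x_R$ are
$H(t\mid u)$ and $\tl H(t\mid\tl u)$, evaluated at $x_B=(x_R,0)$. These coincide
by (\ref{eq:master}) and (\ref{eq:face}).

The new graph has a single district, because every district of $\G_B$ contains
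a neighbor of $z$. Its vertex $z$ has no parents and no children. It has fewer
vertices than $\G$, because it omits $w$. Conditions (I) and (II) are
inherited. By the induction hypothesis, the two new models agree everywhere.

The map $\psi_z$ for the new models is the identity, because both mechanisms at
$z$ are. So after rescaling $\tl U_R$, the two new noise laws are equal. That
is,
\[
C_R=\tl C_R,\qquad L(t\mid u_R,0)=\tl L(t\mid u_R,0).
\]
This rescaling fixes $0$, so it does not affect Step 3. Lemma 1(iii), with
$A_1=K$ and $A_2=R$, now gives $L=\tl L$ everywhere. Therefore
\[
C(u,t)=C_K(u_K)\,C_R(u_R)\,L(t\mid u)=\tl C(u,t),
\]
and $h=\tl h$ by Lemma 2(i). $\Box$

\bigskip
\noindent{\bf A.4. Proofs of Theorems 2 and 3.}
For Theorem 3, let $(\tl h,\tl C)$ generate the same law as $(h,C)$, and
rescale so that $\tl h_w=h_w$. Take any slice on $D$. In $\G_D$ the set
$D\setminus E_w$ is ancestral. Let $S$ be the district of $w$ in
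$\G_{D\setminus E_w}$, and take any further slice on $S$. By Lemma 2(ii), the
two resulting models generate the same law.

The vertex $w$ has no child in $S$, and its noise is the same function of $X_S$
in both models. Replace $X_w$ by this noise. The new laws again coincide, and
$w$ now has no parents and no children. By Proposition 2 the slices agree at
every vertex of $S$. Two applications of Lemma 2(iii) show that the original
models agree on $S$. This proves Theorem 3.

For Theorem 2, let $w$ be an anchor. The model is identified at $w$ by Theorem
1, and $E_w$ is empty. So Theorem 3 covers the whole district. $\Box$

\bigskip
\noindent{\bf A.5. Proof of Proposition 1.}
In case (i), let $A$ be the rest of the district of $z$. In cases (ii) and
(iii), let $A=\{b\}$. Let $H$ be the conditional CDF of $U_z$ given $U_A$.
Replace $U_z$ by $\tl U_z=H(U_z\mid U_A)$ and keep the other coordinates.

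In each case $U_A$ is a continuous function of $X_{\pa(z)}$. So
$\tl U_z=\tl h_z(X_z,X_{\pa(z)})$ for a mechanism $\tl h_z$. The new noise
density is the old one divided by $\partial_tH$, so it is continuous and
positive.

The new noise law is admissible. In case (i), $\tl U_z$ is uniform and
independent of all other coordinates, so its CDF
$C(u_{V\setminus\{z\}},1)\,u_z$ satisfies (\ref{eq:cdn}). In case (ii), every
CDF satisfies (\ref{eq:cdn}). In case (iii), the only requirement is that $U_b$
and $U_w$ be independent, and these coordinates are unchanged.

Finally, $\tl U_z$ is independent of $U_A$, whereas by strict dependence $U_z$
is not. So the two models disagree at $z$. $\Box$

\subsubsection*{APPENDIX B -- RELATION TO THE FRANK PARAMETERIZATION}

The copula used in \cite{sbt} is
\[
C(u)=\prod_SC_S(a_S)\prod_va_v,\qquad a_v=u_v^{1/(d_v+1)},
\]
where $d_v$ is the number of factors $C_S$ containing $v$. Suppose each copula
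$C_S$ has a continuous positive density on its closed cube. Then
$\partial_AC_S$ is $\prod_{v\in S\setminus A}a_v$ times a continuous positive
function. By the product rule, each term in the mixed derivative of $C$ with
respect to all the $a_v$ is $\prod_va_v^{d_v}$ times such a function. The powers
cancel against $da_v/du_v=a_v^{-d_v}/(d_v+1)$. So $C$ is a noise law.

Now let the factors be bivariate. Then $\Gamma_{ab}$ has the sign of
$\partial_1\partial_2\log C_S$ for $S=\{a,b\}$. If $C_S$ has density $f$, then
\[
C_S^2\,\partial_1\partial_2\log C_S\,(\alpha,\beta)
=\int_0^\alpha\!\!\int_0^\beta
\big[f(s,t)f(\alpha,\beta)-f(s,\beta)f(\alpha,t)\big]\,dt\,ds .
\]
For the Frank copula with parameter $\theta\ne0$,
\[
f(s,t)=\frac{\theta(1-e^{-\theta})\,e^{-\theta(s+t)}}
{\big[(1-e^{-\theta})-(1-e^{-\theta s})(1-e^{-\theta t})\big]^2} .
\]
This is continuous and positive on $[0,1]^2$, and
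$\partial_s\partial_t\log f=2\theta f$. So the integrand above has the sign of
$\theta$. A product of bivariate Frank copulas, one for each edge, is therefore
strictly dependent when no parameter is zero, and positively dependent when all
are positive.

The Gaussian margins of \cite{sbt} are mechanisms on the extended real line
whenever their basis functions extend continuously and finitely to infinite
arguments, as Gaussian radial basis functions do. For these models, Theorems
1--3 give uniqueness among all models of Section \ref{sec:model}, not only
within the parametric family.

\end{document}
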